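# On the NP-Hardness of Local Solutions of $L_1/L_2$ Minimization and the Approximation Threshold of $L_p/L_q$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao, Zhang and Zhao showed that computing a global minimizer of the $L_1/L_2$ model is strongly NP-hard. We prove that the hardness persists when global optimality is given up. For the constrained and unconstrained models, with or without nonnegativity, it is strongly NP-hard to distinguish instances that have a global minimizer from instances that have no local minimizer. Even when a global minimizer is promised, it is strongly NP-hard to approach any local minimizer, or any stationary point whose value is within a factor $n^{1/2-\varepsilon}$ of the optimum. The exponent $1/2$ is best possible for the constrained model.

For the nonnegative $L_p/L_q$ models with $0<p<1<q$, we also strengthen exact hardness to hardness of approximation within $n^{1/p-1-\varepsilon}$. When $1/p-1/q\ge1$, linear programming attains this exponent for the constrained model. All reductions are deterministic.

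**Index Terms.** Sparse recovery, ratio minimization, local minimizer, stationary point, hardness of approximation.

## I. Introduction

Sparse recovery asks for a solution of $Ax=b$ with few nonzero entries. Minimizing the number of these entries is NP-hard [2], so one minimizes a surrogate. The $L_1$ norm is the standard convex choice. The ratio of the $L_1$ and $L_2$ norms is a popular nonconvex one because, like the number of nonzero entries, it is unaffected by scaling [3]–[6].

### A. Motivation and related works

Ge, Jiang and Ye [7] proved that $L_p$ minimization with $p<1$ is strongly NP-hard, although a local minimizer can be found in polynomial time. Tao, Zhang and Zhao [1] gave strong NP-hardness results for the global minimization of $L_1/L_2$, and stated the corresponding results for $L_p/L_q$.

Bhattiprolu [8] showed that the least $L_1/L_2$ ratio in a subspace cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has randomized quasipolynomial-time algorithms. For the number of nonzero entries, Hair and Sahai [9] obtained NP-hardness within $n^{1-\varepsilon}$. A support bound does not by itself control a norm ratio, since the additional entries may be tiny.

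These results concern the optimal value. Practical $L_1/L_2$ algorithms aim only at stationary points, and their convergence proofs assume bounded iterates or a suitable starting point [5], [6]. The discussion in [1] suggests passing from such points to local minimizers by negative curvature steps. The closest hardness result for a local task is due to Ahmadi and Zhang [10]. They showed that it is NP-hard to decide whether a quadratic program has a local minimizer, and to approach one.

### B. This paper

Let $A\in\mathbb Q^{m\times n}$, $b\ne0$, $\gamma>0$, and let $\mathcal X$ be $\mathbb R^n$ or $\mathbb R^n_+$. We study

$$\min\ \frac{\|x\|_1}{\|x\|_2}\quad\text{subject to}\quad Ax=b,\ x\in\mathcal X,\tag{C}$$

$$\min_{x\in\mathcal X\setminus\{0\}}\ \gamma\frac{\|x\|_1}{\|x\|_2}+\frac12\|Ax-b\|_2^2.\tag{U}$$

The two choices of $\mathcal X$ give four models. We write $(\mathrm C_{p,q})$ and $(\mathrm U_{p,q})$ when the ratio is $\|x\|_p/\|x\|_q$. We ask:

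- *Can a local minimizer of (C) or (U), or a stationary point of nontrivial quality, be found efficiently?*
- *For $p<1$, how well can the optimum be approximated?*

### C. Our contributions

- In all four models, it is strongly NP-hard to distinguish the existence of a global minimizer from the absence of local minimizers. For (C) on $\mathbb R^n_+$, the negative instances have no stationary point at all (Theorem 3).
- Approaching a local minimizer, or an $n^{1/2-\varepsilon}$-optimal stationary point, is strongly NP-hard even when a global minimizer exists (Theorem 4). Theorems 3 and 4 imply the main theorem of [1].
- For $0<p<1<q$ and $\mathcal X=\mathbb R^n_+$, both $L_p/L_q$ models are strongly NP-hard to approximate within $n^{1/p-1-\varepsilon}$ (Theorem 5). The exponent is optimal for $(\mathrm C_{p,q})$ when $1/p-1/q\ge1$ (Theorem 6).

### D. Organization

Section II contains notation and two lemmas. Section III constructs the $L_1/L_2$ instances and bounds their local minimizers and stationary points. Sections IV and V prove the hardness results. Section VI discusses their limits.

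## II. Preliminary

### A. Notations

We write $\|\cdot\|=\|\cdot\|_2$ and $f(x)=\|x\|_1/\|x\|$, so $1\le f\le\sqrt n$. The positive and negative parts of $x$ are $x^+,x^-\ge0$. For a point named $x$, we put $a=\|x\|_1$ and $r=\|x\|$.

The *value* of $x$ is $F(x)=f(x)$ in (C), and $F(x)=f(x)+\|Ax-b\|^2/(2\gamma)$ in (U). A feasible point is *stationary* if $F'(x;v)\ge0$ for every feasible direction $v$. Since $f$ is Clarke regular away from $0$, this agrees with Clarke and limiting stationarity.

A problem is *strongly* NP-hard if it remains hard when all numerators and denominators in the data are polynomially bounded.

### B. Preparatory lemmas

**Lemma 1.** *Let $x$ be stationary for (C) or (U), and let $0\ne v\in\mathcal X\cap\ker A$.*

*(i) We have $a\,|\langle x,v\rangle|\le\|v\|_1r^2$.*

*(ii) If $\mathcal X=\mathbb R^n$, $x$ is a local minimizer and $Ax\neq0$, then $x$ vanishes at some index in the support of $v$.*

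*Proof.* The residual is constant along $v$, so
$$0\le F'(x;v)\le\|v\|_1/r-a\langle x,v\rangle/r^3 .$$
If $\mathcal X=\mathbb R^n_+$, then $\langle x,v\rangle\ge0$. Otherwise we may also use $-v$. This proves (i).

If (ii) fails, then $g(\tau)=f(x+\tau v)$ is smooth near $0$, and its product with $R(\tau)=\|x+\tau v\|$ is affine there. As $x$ and $v$ are not parallel, $R''(0)>0$. From $g'(0)=0$ we get $g''(0)=-g(0)R''(0)/r<0$, a contradiction. ∎

A *projection game* consists of a biregular bipartite multigraph, a label set for each vertex, and a map $\pi_e$ from left labels to right labels for each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the left label to the right label. The value of the game is the largest fraction of edges satisfied by one labeling.

Fix $\delta=2^{-12}$. By the PCP theorem and parallel repetition, it is NP-hard to distinguish value $1$ from value at most $\delta$, with label sets of constant size [11]–[13].

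Let the game have $k$ vertices and $M$ vertex–label pairs. View $z\in\mathbb R^M$ as a collection of tables $z_i$, one for each vertex. Let $Hz=h$ express the following conditions:

- every table sums to $1$;
- $\pi_ez_i=z_j$ for every edge $e=(i,j)$, where $\pi_e$ adds up the entries with the same image.

The next lemma is a signed and noisy form of the constant-factor hardness of norm maximization over polytopes (compare [14]).

**Lemma 2.** *If the game has value at most $\delta$, then every $z\in\mathbb R^M$ satisfies*
$$\|z\|^2\le4\delta k+3k\zeta^2,\qquad \zeta=\|z^-\|_1+\|Hz-h\|_1 .$$

*Proof.* Each $z_i^+$ has mass at most $1+\zeta$. Label the vertices independently, giving each label probability at least its entry in $z^+/(1+\zeta)$. This shows that $\langle\pi_ez_i^+,z_j^+\rangle$ has average at most $\delta(1+\zeta)^2$ over the edges.

Also $\|\pi_ez_i^+-z_j^+\|_1\le\zeta$ and $\|z_i^+\|\le\|\pi_ez_i^+\|$. Hence
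$$\|z_i^+\|^2+\|z_j^+\|^2\le2\langle\pi_ez_i^+,z_j^+\rangle+\zeta^2 .$$
Averaging and using biregularity gives $\|z^+\|^2\le k(2\delta(1+\zeta)^2+\zeta^2)\le4\delta k+2k\zeta^2$. Finally, $\|z^-\|^2\le\zeta^2$. ∎

We may assume that $Hz=h$ has a nonnegative solution. If linear programming finds none, the value is below $1$. We then substitute the game on two vertices whose $1/\delta$ parallel edges carry all cyclic shifts of $1/\delta$ labels. It has value $\delta$, and its uniform tables are a solution. By taking disjoint copies, we may also assume that $k$ exceeds any given absolute constant.

## III. Bound Theory for the Hard Instances

### A. The construction

Fix $0<\varepsilon<1/2$. Let $S$ be the maximum of $M$ and the number of rows of $H$. Set
$$N=S^{\lceil2/\varepsilon\rceil},\qquad P=16kN,\qquad\mu=MP .$$
Thus $N\ge S^4$, and $M/\sqrt N$ is smaller than any absolute constant needed below.

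The vector $x$ has the following coordinates:

- one coordinate $t$;
- $\mu$ copies of a scalar $w$;
- $12N$ copies of $z\in\mathbb R^M$;
- $N$ copies of each of $y,y'\in\mathbb R^M$.

The system $Ax=b$ equates each copy with the first copy of the same variable. It also contains
$$Hz=h,\qquad y+y'=4z,\qquad t-\sum_{i=1}^{\mu}w_i=P-\tfrac12 ,$$
where $z,y,y'$ refer to first copies and the $w_i$ are the copies of $w$.

Then $n\le2MP$ and $m\le2n$, and $A$ has integer entries of magnitude at most $4$. In (U) we take $\gamma=n^{-16}$. For large $k$,
$$2n^{1/2-\varepsilon}\le\sqrt N/8.\tag{1}$$

A nonnegative solution $z$, with $w=0$, $y=4z$ and $y'=0$, gives a point $x^\circ\ge0$ with $Ax^\circ=b$ and $\|x^\circ\|_1=2P-\frac12\le n$.

Let $d\ge0$ have $t=\mu$, all $w_i=1$, and zeros elsewhere. Then $Ad=0$. Define
$$\Psi(x)=2\|x\|^2-\|x\|_1\,|\langle x,d\rangle|/\mu .$$
By Lemma 1(i), **every stationary point satisfies $\Psi(x)\ge0$.** Since $\|d\|_\infty=\mu$,
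$$|\Psi(x)-\Psi(x')|\le3\|x-x'\|_1(\|x\|_1+\|x'\|_1).\tag{2}$$

Call $x$ *nearly feasible* if $\|Ax-b\|_1\le N^{-2}$. For such an $x$, read $w,z,y$ from the first copies, and put $y'=4z-y$ and $t=\mu w+P-\frac12$. Let $\tilde x$ consist of exact copies of these values. Then
$$\|x-\tilde x\|_1\le1/N .$$

Let $u=(y,y',z,\dots,z)\in\mathbb R^{14M}$, with twelve copies of $z$. Put $\nu=\|u^-\|_1$ and $\rho=\|Hz-h\|_1\le N^{-2}$. The norms $\tilde a=\|\tilde x\|_1$ and $\tilde r=\|\tilde x\|$ are given by
$$\tilde a=|t|+\mu|w|+N\|u\|_1,\qquad\tilde r^2=t^2+\mu w^2+N\|u\|^2 .$$
The entries of $u$ sum to $16k$ up to an error of $16\rho$. With the Cauchy–Schwarz inequality, this gives
$$N\|u\|_1\ge P-\tfrac14+2N\nu,\qquad\tilde r^2\ge\frac{P^2}{16MN}=\frac{kP^2}{\mu}\ge1.\tag{3}$$

If $x\ge0$, summing its entries gives $a\le2t+1\le3\tilde r$. Therefore
$$f(x)\le4\quad\text{for every nearly feasible }x\ge0.\tag{4}$$

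### B. Uniform bound for local minimizers

**Theorem 1.** *Whatever the value of the game, every local minimizer $x$ of each of the four models satisfies $\|Ax-b\|_1\le\frac12N^{-2}$ and $f(x)\le12$.*

*Proof.* We first bound the residual in (U). Stationarity along $\pm x$ gives $\langle Ax-b,Ax\rangle=0$. Stationarity along $x^\circ$ then gives
$$\|Ax-b\|^2=-\langle Ax-b,Ax^\circ\rangle\le\gamma f'(x;x^\circ)\le2\gamma n^{3/2}/r .$$

We claim that $r\ge\sqrt\gamma/(6n)$. If $x$ has at least two nonzero entries, take a unit vector $v\perp x$ supported on them. The second derivative of $f$ along $v$ is $-a/r^3$. Local minimality therefore forces
$$\gamma/r^2\le\gamma a/r^3\le\|Av\|^2\le36n^2 .$$
If $x$ has one nonzero entry, that entry equals $\langle A_i,b\rangle/\|A_i\|^2$ for a column $A_i\neq0$. The numerator is a nonzero multiple of $\frac12$, so $r\ge1/(64n)$. The claim follows.

Consequently $\|Ax-b\|_1^2\le24\sqrt\gamma\,n^{7/2}\le\frac14N^{-4}$.

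It remains to bound $f$, and by (4) we may assume $\mathcal X=\mathbb R^n$. Fix $\ell\le M$. Let $v$ equal $1$ on the copies of $y_\ell$, equal $-1$ on the copies of $y'_\ell$, and vanish elsewhere. Then $Av=0$, and $Ax\ne0$ by the residual bound. The two parts of Lemma 1 give
$$|y_\ell-y'_\ell|\le2r^2/a+N^{-2},\qquad\min(|y_\ell|,|y'_\ell|)\le1/N .$$
Thus $g_\ell=|y_\ell|+|y'_\ell|$ satisfies
$$g_\ell\le2r^2/a+3/N,\qquad4|z_\ell|\le g_\ell\le4|z_\ell|+2/N .$$
The second pair of inequalities implies $\|u\|^2\le\frac74\sum g_\ell^2$ and $\|u\|_1\ge4\sum g_\ell-6M/N$. Since $r^2/a\ge a/n\ge1/(4M)$, we obtain
$$N\|u\|^2\le\frac7{16}\Big(\frac{2r^2}a+\frac3N\Big)(\tilde a+6M)=\Big(\frac78+O(M/N)\Big)\tilde r^2 .$$

By (3), we also have $\mu w^2\le2(t^2+P^2)/\mu\le(2/\mu+2/k)\tilde r^2\le\tilde r^2/32$. Hence $t^2\ge\tilde r^2/16$. As $|w|\le\tilde r/\sqrt\mu$,
$$|\langle x,d\rangle|/\mu\ge|t+w|-1/N\ge r/6 .$$
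Now $\Psi(x)\ge0$ gives $a\le12r$. ∎

### C. A common descent direction

**Theorem 2.** *Suppose the game has value at most $\delta$. If $x$ is nearly feasible and $f(x)\le\sqrt N/4$, then $\Psi(x)\le-\|x\|/32$.*

*Proof.* The hypotheses give $\tilde a\le\sqrt N\tilde r/2$. Since $\mu\ge N$, we have $\tilde r^2\le t^2+\tilde a^2/N\le t^2+\tilde r^2/4$. Therefore
$$|t|\ge\tfrac{\sqrt3}2\tilde r,\qquad\tilde a\le\sqrt N|t|.\tag{5}$$

Put $E=\tilde a-2|t|$. By (3),
$$E\ge\big(\mu|w|+P-\tfrac12-|t|\big)+\tfrac14+2N\nu.\tag{6}$$
The bracket is nonnegative by the definition of $t$. The same definition and (3) give $\tilde a\ge2\mu|w|$.

We next show that
$$\Psi(\tilde x)=2t^2+2\mu w^2+2N\|u\|^2-\tilde a|t+w|\le2N\|u\|^2-E|t|+\tilde aE/\mu.\tag{7}$$
If $tw\ge0$, then $|t+w|=|t|+|w|$, and $2\mu w^2\le\tilde a|w|$ proves (7). Otherwise $t>0>w$, and the bracket in (6) equals $2\mu|w|$. The terms involving $w$ then contribute at most $2\tilde a|w|\le\tilde aE/\mu$, which again proves (7).

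We need two lower bounds:
$$E|t|\ge P/16,\qquad E|t|\ge4N^{3/2}\nu^2.\tag{8}$$
The first follows from (6) if $|t|\ge P/4$. If $|t|<P/4$, then (3) gives $E\ge P/4$, and (5) gives $|t|\ge1/4$. The second follows from $E\ge2N\nu$ and $|t|\ge\tilde a/\sqrt N\ge2\sqrt N\nu$.

For each $\ell$, we have $|y_\ell|+|y'_\ell|=4z_\ell+2y_\ell^-+2(y'_\ell)^-$. Hence $\|u\|^2\le44\|z\|^2+8\nu^2$. Lemma 2 and (8) now yield
$$2N\|u\|^2\le P(22\delta+36\rho^2)+36P\nu^2\le\frac P{128}+\frac{144k}{\sqrt N}E|t|\le\frac{E|t|}4 .$$
By (5), $\tilde aE/\mu\le E|t|/4$. Substituting in (7) gives
$$\Psi(\tilde x)\le-E|t|/2\le-|t|/8\le-\tilde r/10 .$$
Finally, (2) gives $\Psi(x)\le-\tilde r/10+3\tilde r/\sqrt N\le-r/32$. ∎

**Remark 1.** At each such point, one of $\pm d/\|d\|$ decreases $F$ at rate at least $1/(64\|x\|^2)$. So, within this region, approximately stationary points can occur only at large norm.

## IV. Hardness of $L_1$ over $L_2$ Minimization

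### A. Existence of local solutions

**Theorem 3.** *Fix $0<\varepsilon<1/2$ and one of the four models. It is strongly NP-hard to distinguish the following cases, even when $Ax=b$ has a nonnegative solution.*

*(Yes) A global minimizer exists, and its value is less than $2$.*

*(No) No local minimizer exists, and every stationary point has value greater than $2n^{1/2-\varepsilon}$.*

*For (C) with $\mathcal X=\mathbb R^n_+$, the No instances have no stationary point.*

*Proof.* The construction takes polynomial time and has polynomially bounded data.

Suppose the game has value $1$. Let $z$ be the indicator vector of a satisfying labeling, and put $w=0$, $y=4z$ and $y'=0$. The resulting point $x^*\ge0$ solves $Ax=b$. It has
$$\|x^*\|_1=2P-\tfrac12,\qquad\|x^*\|^2=(P-\tfrac12)^2+28kN>P^2 .$$
Thus $F(x^*)<2-1/(2P)$.

Every $v\in\ker A$ is the sum of $wd$ and $N$ copies of a block $u$, on disjoint coordinates. So $\|v\|_1=|w|\|d\|_1+N\|u\|_1$ and $\|v\|\le|w|\|d\|+\sqrt N\|u\|_1$. For $v\ne0$, it follows that
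$$f(v)\ge\min\{f(d),\sqrt N\}=\frac2{\sqrt{1+1/\mu}}\ge2-\frac1\mu>F(x^*).$$

Consider a nonempty sublevel set of $F$ at a level below $2-1/\mu$. Its points have small residual, so it is closed and stays away from $0$. It is also bounded. Otherwise, normalizing an unbounded sequence would give a unit vector in $\ker A$ with ratio below $2-1/\mu$. Hence a global minimizer exists.

Now suppose the game has value at most $\delta$. Let $x$ be a local minimizer, or a stationary point with $F(x)\le2n^{1/2-\varepsilon}$. Then
$$\|Ax-b\|_1\le\tfrac12N^{-2},\qquad f(x)\le\sqrt N/8,\qquad\Psi(x)\ge0.\tag{9}$$
For a local minimizer, this follows from Theorem 1. In the other case it follows from (1) and $\|Ax-b\|_1^2\le2m\gamma F(x)$.

But (9) contradicts Theorem 2. For (C) on $\mathbb R^n_+$, inequality (4) shows that every stationary point would satisfy (9). ∎

**Remark 2.** The sublevel set argument shows that No instances have infimum at least $2-1/\mu$. Thus deciding the optimal value is strongly NP-hard as well.

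Our proof is independent of [1]. This matters for $\mathcal X=\mathbb R^n$, where the lower bound $\sqrt n$ used in its partition reduction fails for $n>4$. The kernel in that reduction contains a nonzero vector with at most four nonzero entries, so the infimum is at most $2$.

### B. Computing local solutions

**Theorem 4.** *Fix an integer $c\ge0$, a number $0<\varepsilon<1/2$, and one of the four models. On instances promised to have a global minimizer, it is strongly NP-hard to compute a point within Euclidean distance $n^c$ of*

- *a local minimizer, or*
- *a stationary point whose value is at most $n^{1/2-\varepsilon}$ times the optimum.*

*Proof.* Replacing $(b,\gamma)$ by $(Rb,R^2\gamma)$ multiplies all stationary points and minimizers by $R$ and preserves their values. Take $R=n^{c+5}$. An algorithm for the stated task then yields, on our Yes instances, a rational point $x'$ within distance $n^{-5}$ of a point $x$ of one of the two kinds.

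The derivation of (9) did not use the value of the game, so $x$ satisfies (9). We have $\|x-x'\|_1\le n^{-9/2}$ and $\|x\|\ge1/2$, and each column of $A$ has $L_1$ norm at most $8n$. With (2), this gives
$$\|Ax'-b\|_1\le N^{-2},\qquad f(x')\le\sqrt N/4,\qquad\Psi(x')>-\|x'\|/32 .$$
These inequalities can be checked in polynomial time. By Theorem 2, no point satisfies them on a No instance. Running the algorithm up to its time bound and checking its output therefore decides the game. ∎

Every feasible point of (C) is within a factor $\sqrt n$ of the optimum. So the exponent in Theorem 4 is the largest for which the requirement on the value has any content.

## V. Hardness of $L_p$ over $L_q$ Minimization

For $p<1$, every vertex of $\{x\ge0:Ax=b\}$ is a local minimizer of the ratio, as it is for the $L_p$ model [7]. A feasible step of length $\xi$ away from a vertex increases $\|x\|_p^p$ by order $\xi^p$, but changes $\|x\|_q$ by only $O(\xi)$. We therefore turn to the optimal value.

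**Theorem 5.** *Fix $0<p<1<q<\infty$ and $0<\varepsilon<1/p-1$, and let $\mathcal X=\mathbb R^n_+$. It is strongly NP-hard to approximate the infimum of $(\mathrm C_{p,q})$ or $(\mathrm U_{p,q})$ within a factor $n^{1/p-1-\varepsilon}$, even when $A$ and $b$ have entries in $\{0,\pm1\}$.*

The reduction uses tables tied together by marginal equations, as in [15]. Hair and Sahai [9] combine such tables with lossless expansion to bound supports. Here we must control the mass of the small entries. The symbols in this section are independent of those in Section III.

### A. The construction

Given a 3-CNF formula, index the coordinates of $\mathbb F_2^s$ by the occurrences of variables. Form the following sets:

- for each variable, the set consisting of $0$ and the indicator vector of its occurrences;
- for each clause, the set of the at most seven satisfying patterns on its occurrences, extended by zeros.

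Add sets $\{0\}$ if necessary, to obtain $V_1,\dots,V_T$ with $T\ge s$. The formula is satisfiable exactly when $v_1+\dots+v_T=0$ for some choice of $v_t\in V_t$.

Fix a large integer $L$, and put $\theta=1/(16LT)$. Let $B$ be the least power of two with $B\ge56L^3T^2\theta^{-L}$. Set
$$D=B^L,\quad Q=B^{L+1},\quad K=B^{L^2(L-1)-1},\quad\beta=TL/B,\quad\eta=1/(16TQ).$$

Regard $w\in\mathbb F_2^s$ as a polynomial of degree less than $s$ over $\mathbb F_Q$. Choose an irreducible polynomial $E$ of degree $s$ over $\mathbb F_Q$, which takes deterministic polynomial time [16]. For $\alpha\in\mathbb F_Q$, let
$$\phi_\alpha(w)=\big((w^{D^i}\bmod E)(\alpha)\big)_{i=0}^{L-1}\in Y:=\mathbb F_Q^L .$$
This map is $\mathbb F_2$-linear because $D$ is a power of two, as observed in [17].

Guruswami, Umans and Vadhan [18, Theorem 3.3] prove that $\sum_\alpha|\phi_\alpha(W)|\ge(Q-(s-1)(D-1)L)|W|$ whenever $|W|\le D^L$. Thus
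$$\mathbb E_\alpha|\phi_\alpha(W)|\ge(1-\beta)|W|\qquad(|W|\le D^L).\tag{10}$$

For $\sigma\in\mathbb F_Q^L$, write $\phi_\sigma=(\phi_{\sigma_1},\dots,\phi_{\sigma_L})$. A *line* $\lambda$ in direction $j$ is a set of $Q$ tuples $\sigma$ obtained by varying position $j$. Let $\phi_\lambda$ consist of the $L-1$ component maps that stay fixed on $\lambda$.

**Lemma 3.** *If $|W|\le BK$, then a uniformly random line in any fixed direction satisfies $\mathbb E|\phi_\lambda(W)|\ge(1-L\beta)|W|$.*

*Proof.* Reveal the $L-1$ fixed entries one at a time. After $i$ steps, we keep a subset of $W$ on which the first $i$ component maps jointly have fibers of size at most $D^{L(L-1-i)}$. This holds for $i=0$, since $BK=D^{L(L-1)}$.

Before the next step, split each fiber into at most $D^{L(L-2-i)}$ groups of size at most $D^L$. Within each group, keep one element for each value of the next map. This gives the required fiber bound, and by (10) the expected loss is at most $\beta|W|$. At the end all fibers are singletons. ∎

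The variables are $x_{t,\sigma}(y,v)\ge0$, for $1\le t\le T$, $\sigma\in\mathbb F_Q^L$, $y\in Y^L$ and $v\in V_t$. They describe a step from $y$ to $y+\phi_\sigma(v)$. Put
$$I_{t,\sigma}(y)=\sum_vx_{t,\sigma}(y,v),\qquad O_{t,\sigma}(y)=\sum_vx_{t,\sigma}(y+\phi_\sigma(v),v).$$
Let $O_{0,\sigma}$ and $I_{T+1,\sigma}$ be the unit mass at $0$. The system $Ax=b$ requires:

1. $I_{t+1,\sigma}=O_{t,\sigma}$ for $0\le t\le T$;
2. if $\sigma,\sigma'$ differ only in position $j$, then $O_{t,\sigma}$ and $O_{t,\sigma'}$ agree after summing out $y_j$.

Put $k=TQ^L$. If $v_1+\dots+v_T=0$, we obtain a Boolean solution with $k$ ones by setting
$$x_{t,\sigma}\big(\phi_\sigma(v_1+\dots+v_{t-1}),v_t\big)=1$$
and all other entries to zero.

### B. The lower bound

**Lemma 4.** *If the formula is unsatisfiable, $x\ge0$ and $\|Ax-b\|_1\le\eta$, then $\|x\|_p^p>K^{1-p}/(16T)$.*

*Proof.* Suppose $\|x\|_p^p\le K^{1-p}/(16T)$.

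For each $\sigma$, start a Markov chain at $y=0$. At step $t$ it chooses $v$ with probability $x_{t,\sigma}(y,v)/I_{t,\sigma}(y)$ and adds $\phi_\sigma(v)$. If the denominator vanishes, it uses a fixed element of $V_t$. Let $\mathsf P_{t,\sigma}$ be its law after step $t$.

Stochastic maps do not increase $L_1$ distances. Hence $\|\mathsf P_{t,\sigma}-O_{t,\sigma}\|_1\le\eta$ and $\mathsf P_{T,\sigma}(0)\ge1-\eta$.

For a function $g(w,\sigma)\ge0$, write
$$G(w)=\max_\sigma g(w,\sigma),\qquad|g|=\mathbb E_\sigma\sum_wg(w,\sigma).$$
We construct functions $g_t$, supported on sums $w=v_1+\dots+v_t$, with these properties:

- **(a)** $\sum_{w:\phi_\sigma(w)=y}g_t(w,\sigma)\le\mathsf P_{t,\sigma}(y)$ for all $y$ and $\sigma$;
- **(b)** $\sum_wG_t(w)\le\theta^{-L}$, and each nonzero $G_t(w)$ is at least $1/K$;
- **(c)** $|g_t|\ge1-3t/(8T)$.

Start with $g_0(0,\sigma)=1$. Given $g_{t-1}$, distribute $g_{t-1}(w,\sigma)$ among the points $w+v$, using the transition probabilities at $\phi_\sigma(w)$. Call the result $g$.

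By linearity, $g$ satisfies (a) at time $t$. Moreover, $|g|=|g_{t-1}|$ and $\sum G\le7\theta^{-L}$. At most $7K\theta^{-L}\le BK$ points have $G>0$. We now delete mass in three rounds. Deletions preserve (a).

*Round 1: collisions.* Order the points by decreasing $G$, and keep this order and these weights throughout the round. For every line $\lambda$, set $g(w,\cdot)=0$ on $\lambda$ if an earlier point has the same image under $\phi_\lambda$.

An initial segment $W$ of the order contains exactly $|W|-|\phi_\lambda(W)|$ such points. Apply Lemma 3 to the segments $\{G>\tau\}$, integrate over $\tau>0$, and sum over the $L$ directions. The loss in $|g|$ is at most $7L^2\beta\theta^{-L}\le1/(8T)$.

*Round 2: thin lines.* Let $c(w,\lambda)$ be the maximum of $g(w,\cdot)$ on $\lambda$ after Round 1. The points with $c(w,\lambda)>0$ have distinct images under $\phi_\lambda$. For $\sigma\in\lambda$, the corresponding marginals of $\mathsf P_{t,\sigma}$ are pairwise within $3\eta$ in $L_1$. So (a) gives
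$$\sum_wc(w,\lambda)\le1+3Q\eta\le2 .$$

As long as some $g(w,\cdot)$ has an average on some line $\lambda$ that is positive but below $\theta c(w,\lambda)$, set it to zero on that line. Each pair $(w,\lambda)$ is treated at most once and costs at most $\theta c(w,\lambda)/Q^{L-1}$. There are $LQ^{L-1}$ lines, so the loss is at most $2L\theta=1/(8T)$.

Afterwards, the average of $g(w,\cdot)$ on any line through $\sigma$ is at least $\theta g(w,\sigma)$. Averaging successively in all $L$ directions gives $\mathbb E_\sigma g(w,\sigma)\ge\theta^LG(w)$. Since $|g|\le1$, we have $\sum G\le\theta^{-L}$.

*Round 3: light points.* Delete every $w$ with $G(w)<1/K$. For each $\sigma$, the points of positive weight have distinct images under $\phi_\sigma$, by Round 1. By (a), the mass lost at $\sigma$ is at most
$$\sum_y\min\{\mathsf P_{t,\sigma}(y),1/K\}\le\eta+K^{p-1}\sum_yO_{t,\sigma}(y)^p\le\eta+K^{p-1}\|x\|_p^p\le\frac1{8T}.$$
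The remaining function is $g_t$, and it satisfies (a)–(c).

As the formula is unsatisfiable, $g_T$ is supported on points $w\ne0$. For each of them, (10) applied to $\{0,w\}$ gives $\Pr_\sigma[\phi_\sigma(w)=0]\le2\beta$. By (a), the mass with $\phi_\sigma(w)\ne0$ is at most $\eta$. Hence
$$\tfrac58\le|g_T|\le\eta+2\beta\theta^{-L}<\tfrac12 ,$$
a contradiction. ∎

*Proof of Theorem 5.* A satisfiable formula gives a solution of ratio $k^{1/p-1/q}\le k^{1/p}$.

For an unsatisfiable formula, every $x\ge0$ with $\|Ax-b\|_1\le\eta$ has $\|x\|_q\le\|x\|_1\le2k$. By Lemma 4, its ratio is at least
$$R:=\frac{K^{1/p-1}}{2k(16T)^{1/p}} .$$
For $(\mathrm U_{p,q})$, take $\gamma=\eta^2/(2mn^{\lceil1/p\rceil})$. A larger residual then costs at least $\gamma n^{1/p}\ge\gamma R$.

The gap in both models is thus at least $R/k^{1/p}$. Now
$$R/k^{1/p}\ge B^{(1/p-1)L^3-O_p(L^2)},\qquad n\le7TQ^{L^2+L}\le B^{L^3+O(L^2)} .$$
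For a large constant $L=L(p,\varepsilon)$, the gap exceeds $n^{1/p-1-\varepsilon}$. Since $B$ is polynomial in $T$, the instance has polynomial size and polynomially bounded data. ∎

### C. A matching algorithm

The algorithm adapts the linear programs studied by Demanet and Hand [19].

**Theorem 6.** *Suppose $0<p<1<q$ and $1/p-1/q\ge1$. For either choice of $\mathcal X$, a feasible instance of $(\mathrm C_{p,q})$ can be approximated within $2n^{1/p-1}$ in polynomial time.*

*Proof.* For each index $i$ and each sign, minimize $\|x\|_1$ subject to $x\in\mathcal X$, $Ax=\tau b$, $\tau\ge0$ and $x_i=\pm1$. Let $\kappa\ge1$ be the least value obtained. Add to the corresponding solution a positive multiple of a feasible point, scaled to have $L_1$ norm $1/3$. Rescaling the sum gives a feasible $\hat x$ with $\|\hat x\|_1\le2\kappa\|\hat x\|_\infty$. Therefore
$$\|\hat x\|_p/\|\hat x\|_q\le2\kappa n^{1/p-1}.$$

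Conversely, scale any feasible $x$ to have $\|x\|_\infty=1$. Then $a=\|x\|_1\ge\kappa$, $\|x\|_p^p\ge a$ and $\|x\|_q^q\le a$. Its ratio is therefore at least $a^{1/p-1/q}\ge\kappa$. ∎

For example, the nonnegative constrained $L_{1/2}/L_2$ model can be approximated within $2n$, and is NP-hard to approximate within $n^{1-\varepsilon}$.

## VI. Discussion and Conclusion

The hardness of $L_1/L_2$ minimization is already present at the level of local solutions. Unless P = NP, no polynomial-time combination of initialization, descent and negative curvature steps reaches a local minimizer on every instance that has a global one. For $p<1$ and nonnegative variables, we obtained polynomial inapproximability, with the exact exponent for the constrained model when $1/p-1/q\ge1$.

The results have limits. Theorem 3 uses instances whose infimum is not attained, and it does not impose $m\ll n$. The factor $n^{1/2-\varepsilon}$ applies to outputs that must be near stationary points, so it does not improve the factor of [8] for arbitrary feasible outputs. We have not proved polynomial-factor NP-hardness for the optimal value of the signed $L_1/L_2$ model. Finally, the proof of Lemma 4 depends on nonnegativity, and extending Theorem 5 to $\mathbb R^n$ would require control of cancellations.
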